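# Newton's method for twice Fréchet differentiable operators: an exponentially small convergence gap in $C(S)$ and $L^1$ as $K/L_0\to1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semilocal convergence of Newton's method in terms of a bound $\eta$ for the first step, a bound $K$ for the second derivative, and a center-Lipschitz constant $L_0\le K$. No criterion in these data can go beyond $2L_0\eta\le1$. Earlier criteria miss this limit by at least a constant multiple of $\varepsilon=K/L_0-1$ when $\varepsilon$ is small. For operators on a ball of radius $1/L_0$ in a real $C(S)$ or $L^1$ space, and $0<\varepsilon\le1/4$, we prove that $2L_0\eta\le1-4^{-\lfloor2/\sqrt\varepsilon\rfloor}$ suffices. If the second derivative is $M$-Lipschitz on the ball of radius $2/L_0$ and $\mu=M/L_0^2$ is small, a gap of $\exp(-c/(\mu\log(1/\mu)))$ suffices in the same spaces. Examples in finite-dimensional $\ell^1$ spaces show that the first exponent has the optimal order, and that the second has it up to the logarithm. In arbitrary Banach spaces we strictly weaken the Argyros–Hilout criterion for every $K>L_0$.

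*Mathematics Subject Classification*: 65J15, 47J25, 46B20.

*Key words and phrases*: Newton's method, semilocal convergence, center-Lipschitz condition, majorizing sequence, intersection of balls.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be twice Fréchet differentiable. We ask when a solution $x^\star$ of $F(x)=0$ is found by Newton's method

$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x).\tag{1.1}$$

Argyros and Khattri [3] work with the following conditions, in which $x,y$ range over $D$:

- $\mathbf C_1$. $x_0\in D$ and $F'(x_0)$ has a bounded inverse,
- $\mathbf C_2$. $\|F'(x_0)^{-1}F(x_0)\|\le\eta$,
- $\mathbf C_3$. $\|F'(x_0)^{-1}F''(x)\|\le K$,
- $\mathbf C_4$. $\|F'(x_0)^{-1}(F''(x)-F''(y))\|\le M\|x-y\|$,
- $\mathbf C_5$. $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|$,
- $\mathbf C_6$. $\|F'(x_0)^{-1}F''(x_0)\|\le K_0$,
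- $\mathbf C_7$. $\|F'(x_0)^{-1}(F''(x)-F''(x_0))\|\le M_0\|x-x_0\|$.

All constants are positive. Since $(\mathbf C_3)$ implies $(\mathbf C_5)$ with the constant $K$, we may assume $L_0\le K$. Put

$$h=L_0\eta,\qquad\kappa=K/L_0,\qquad\mu=M/L_0^2,\qquad\mu_0=M_0/L_0^2.$$

The function $x-\eta-L_0x^2/2$ has no real zero when $2h>1$. Hence no criterion in terms of $\eta,L_0,K,M,M_0$ can allow $2h>1$. We call the lower bound that a criterion imposes on $1-2h$ its *gap*.

The main result of [3], Theorem 4.1, assumes $(\mathbf C_1)$–$(\mathbf C_5)$ and a bound on $\eta$ that implies

$$h\le1-\frac{2\sqrt\kappa}{\sqrt\kappa+\sqrt{\kappa+8}}.\tag{1.2}$$

For moderate $\kappa$, the weakest published criterion in $\eta,L_0,K$ that we know is due to Argyros and Hilout [2]:

$$h\le h_A(\kappa):=\frac4{4+\sqrt\kappa+\sqrt{\kappa+8}}.\tag{1.3}$$

Its gap is asymptotic to $(\kappa-1)/12$ as $\kappa\to1$. Later work, such as [1], reduces the constants by computing them on smaller domains.

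Huang [12] and Gutiérrez [9] use $(\mathbf C_6)$ together with $(\mathbf C_4)$ and $(\mathbf C_7)$, respectively; see also [7]. The criterion of [9] is that $M_0t^3/6+K_0t^2/2-t+\eta$ has a positive zero. It can profit from $K_0<L_0$, which ours do not, but for $K_0=L_0$ its gap is asymptotic to $\mu_0/3$. For very large $\kappa$, criteria that use $L_0$ alone [4, 10] are better than (1.3).

We prove the following, each under a suitable ball inclusion in $D$.

1. In every Banach space and for every $\kappa>1$, the number $h_A(\kappa)$ can be replaced by a strictly larger one.

2. Let $X$ be a real $C(S)$ or $L^1$ space, for example $\mathbb R^n$ with the maximum norm. If $1<\kappa\le5/4$, it suffices that
$$2h\le1-4^{-\lfloor2/\sqrt{\kappa-1}\rfloor}.\tag{1.4}$$
Under $(\mathbf C_7)$ one may take $\kappa=1+\mu_0$. For $\kappa$ near $1$, a version with a different exponent holds in $L^p$, $1<p<\infty$.

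3. In real $C(S)$ and $L^1$ spaces, under $(\mathbf C_4)$ with $\mu$ small, it suffices that
$$2h\le1-\exp\Big(-\frac{c}{\mu\log(1/\mu)}\Big).\tag{1.5}$$

4. In finite-dimensional $\ell^1$ spaces, Newton's method can break down with $1-2h=e^{-C/\sqrt{\kappa-1}}$ in the setting of item 2, and with $1-2h=e^{-C/\mu}$ in that of item 3.

Here $c$ and $C$ are absolute constants. Thus on $L^1$ spaces, for small constants, $(\mathbf C_4)$ guarantees convergence on a strictly larger range than $(\mathbf C_7)$ with the same constant. We do not know whether the gap is exponentially small in all Banach spaces.

Ferreira and Svaiter [8] prove Kantorovich's theorem by showing that $N$ maps certain sets, defined by bounds on $\|x-x_0\|$ and on the residual, into one another. This invariance fails if the sets are defined with $L_0$ in place of $K$. We construct an auxiliary sequence that does lie in these sets, and we show that the Newton iterates drift away from it only slowly.

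Sections 2 and 3 treat the scalar sequences. Items 1 and 2 are proved in Section 4, item 3 in Section 5, and item 4 in Section 6. Section 7 contains numerical examples.

## 2. Majorizing sequences—I

Let $0<h<1$, $1\le\lambda\le\kappa$ and $\sigma\ge0$. Write $u_n=1-t_n$ and $d_n=t_{n+1}-t_n$. Define

$$t_0=0,\quad t_1=h,\quad d_1=\frac{h^2}{2u_1},\quad d_{n+1}=\frac{\lambda d_n^2}{2u_{n+1}}\quad(n\ge1),\tag{2.1}$$

$$w_0=w_1=0,\qquad w_{n+1}=\frac{\kappa w_n(2d_n+w_n)}{2(u_n-w_n)}+\frac{\sigma d_n^2}{2u_n}\quad(n\ge1).\tag{2.2}$$

We call $h$ *admissible* for $(\kappa,\lambda,\sigma)$ if $w_n<u_n$ for all $n$ and $w_n\to0$. In that case $t_n$ increases to a limit $t^\star\le1$. The numbers $t_n,d_n,w_n$ are nondecreasing in $h,\kappa,\sigma$, so admissibility is kept when these parameters decrease.

The ratios $p_n=d_n/u_n$ and $\omega_n=w_n/u_n$ satisfy $p_1=h^2/(2(1-h)^2)$, $\omega_1=0$ and

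$$p_{n+1}=\frac{\lambda p_n^2}{2(1-p_n)^2},\qquad\omega_{n+1}=A(p_n,\omega_n)\,\omega_n+\frac{\sigma p_n^2}{2(1-p_n)},\tag{2.3}$$

where

$$A(p,\omega)=\frac{\kappa(2p+\omega)}{2(1-p)(1-\omega)}.$$

**LEMMA 2.1.** *Let $\bar p,\bar\omega\in(0,1)$ satisfy*

$$\lambda\bar p<2(1-\bar p)^2,\qquad A(\bar p,\bar\omega)\,\bar\omega+\frac{\sigma\bar p^2}{2(1-\bar p)}<\bar\omega.\tag{2.4}$$

*Suppose that $p_n,\omega_n<1$ for $1\le n<m$, and that $p_m\le\bar p$ and $\omega_m\le\bar\omega$. Then $h$ is admissible, and $\omega_n\le\bar\omega$ for $n\ge m$.*

*Proof.* By monotonicity, (2.3) maps $[0,\bar p]\times[0,\bar\omega]$ into itself. The first inequality in (2.4) gives $p_n\to0$. The second gives $A(\bar p,\bar\omega)<1$, so $\omega_n\to0$ as well. ∎

**LEMMA 2.2.** (a) *The number $h$ is admissible for $(\kappa,\kappa,0)$ if and only if $h\le h_A(\kappa)$.*

(b) *For every $\kappa>1$ there are $\lambda\in(1,\kappa)$ and $h_1(\kappa)>h_A(\kappa)$ such that every $h\le h_1(\kappa)$ is admissible for $(\kappa,\lambda,\sigma)$, where*

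$$\sigma=\frac{(\kappa+1)(\kappa-\lambda)}{\kappa-1}.\tag{2.5}$$

*Proof.* (a) Here $w_n=0$, so admissibility means that $p_n<1$ for all $n$. The ratio $p_{n+1}/p_n$ increases with $p_n$. It equals $1$ at the root $p^*\in(0,1/2]$ of $\kappa p=2(1-p)^2$. Hence $h$ is admissible exactly when $p_1\le p^*$. Since $(2p^*)^{-1/2}=(\sqrt\kappa+\sqrt{\kappa+8})/4$, this is (1.3).

(b) We have $A(p^*,0)=2(1-p^*)\in(1,2)$. Choose $\bar\omega\in(0,1)$ with $\varrho:=A(p^*,\bar\omega)<2$ and $A(0,\bar\omega)<1$. Then choose $\bar p$ so that (2.4) holds for $\lambda=\kappa$ and $\sigma=1$.

Take $h=h_A(\kappa)$ and $\lambda=(1-\zeta)\kappa$ with $\zeta>0$ small, so that $\sigma=O(\zeta)$. Induction gives $p_n\le p^*$ and $p_{n+1}\le(1-\zeta)p_n^2/p^*$. Therefore

$$p_n\le p^*(1-\zeta)^{2^{n-1}-1},$$

and $p_m<\bar p$ for some $m$ with $2^m=O(1/\zeta)$.

As long as $\omega_n\le\bar\omega$, we have $\omega_{n+1}\le\varrho\omega_n+\sigma$. For small $\zeta$ it follows that

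$$\omega_n\le\frac{\sigma\varrho^m}{\varrho-1}=O(\zeta^{1-\log_2\varrho})<\bar\omega\qquad(n\le m).$$

Fix such a $\zeta$. These finitely many strict inequalities persist when $h$ is slightly increased, and Lemma 2.1 applies. ∎

## 3. Majorizing sequences—II

Now let $\lambda=1$ and $2h\le1$, and put $r=\sqrt{1-2h}$. Then $\{t_n\}$ is the Newton sequence of $h-t+t^2/2$, so

$$u_{n+1}=\frac{u_n^2+r^2}{2u_n},\qquad d_n=\frac{u_n^2-r^2}{2u_n},\qquad t^\star=1-r.\tag{3.1}$$

For $r=\tanh\phi>0$, this gives the classical formulas

$$u_n=r\coth(2^n\phi),\qquad p_n=\frac1{1+\cosh(2^{n+1}\phi)}.\tag{3.2}$$

**LEMMA 3.1.** *Let $m\ge4$ be an integer, let $\kappa-1\le\sigma\le4/m^2$, and let $2h\le1-4^{-m}$. Then $h$ is admissible for $(\kappa,1,\sigma)$.*

*Proof.* We may assume $\sigma=4/m^2$ and $\kappa=1+\sigma$. Since $p_n\le1/2$, (2.3) gives $\omega_{n+1}\le\Phi(\omega_n)$, where

$$\Phi(\omega)=\Big(1+\frac4{m^2}\Big)\Big(\omega+\frac{2\omega^2}{1-\omega}\Big)+\frac1{m^2}.$$

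Put $P_k=m^2-k^2$ and $a_k=k/P_k$. For $0\le k\le m-3$,

$$P_k(a_{k+1}-a_k)=1+\frac{2k^2+3k+1}{P_{k+1}},$$

$$P_k(\Phi(a_k)-a_k)=1+\frac{4k-k^2}{m^2}+\frac{2k^2+8k^2/m^2}{P_k-k}.$$

We have $P_k-k\ge P_{k+1}$, and $8k^2/m^2\le k$ because $m^2\ge(k+3)^2\ge8k$. Subtraction therefore yields

$$P_k(a_{k+1}-\Phi(a_k))\ge\frac{2k+1}{P_{k+1}}+\frac{k^2-4k}{m^2}\ge\frac{(k-1)^2}{m^2}\ge0.$$

As $\Phi$ is increasing, $\omega_{k+1}\le a_k$ for $0\le k\le m-2$. In particular,

$$\omega_{m-1}\le\kappa\,\omega_{m-1}\le\frac{(m^2+4)(m-2)}{4m^2(m-1)}\le\frac14.$$

Since $\phi\ge r\ge2^{-m}$, (3.2) gives $p_{m-1}\le2/5$ and $p_m\le3/14$. Using $\sigma\le1/4$ in (2.3), we obtain $\omega_m\le7/24+1/30<1/3$.

Finally, take $\bar p=3/14$ and $\bar\omega=1/3$. Then $A(\bar p,\bar\omega)\le10/11$ and $\sigma\bar p^2/(2(1-\bar p))\le9/1232<1/33$. So (2.4) holds and Lemma 2.1 applies. ∎

## 4. Semilocal convergence—I

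We write $U(x,R)$ and $\overline U(x,R)$ for open and closed balls. The parameter $\sigma$ comes from the following geometric property.

We say that $X$ has property $\mathbf S(\kappa,\lambda,\sigma)$ if, whenever $\alpha,\beta\ge0$ and

$$\|a\|\le\alpha,\qquad\|b\|\le\kappa\beta,\qquad\|a+b\|\le\alpha+\beta,$$

there is $\xi\in X$ with

$$\|a+\xi\|\le\alpha,\qquad\|b-\xi\|\le\lambda\beta,\qquad\|\xi\|\le\sigma\beta.$$

A space has the *3.2 intersection property* if any three pairwise intersecting closed balls have a common point. The real spaces $C(S)$, with $S$ compact Hausdorff, and the real $L^1$ spaces have this property [13, 14]. All our $L^1$ spaces are over $\sigma$-finite measures.

We denote by $\delta_X$ the modulus of convexity of $X$. For $X=L^p$, $1<p<\infty$, one has $\delta_X(\tau)\ge c_p\tau^{\max(p,2)}$ with $c_p>0$ [11].

**LEMMA 4.1.** (a) *Every Banach space has $\mathbf S(\kappa,\kappa,0)$. For $\kappa>1$ it also has $\mathbf S(\kappa,\lambda,\sigma)$ with $\sigma$ given by* (2.5).

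(b) *The 3.2 intersection property implies $\mathbf S(\kappa,1,\kappa-1)$.*

(c) *If $\delta_X(\tau)\ge c\tau^q$ on $(0,2]$, where $c>0$ and $q\ge2$, then $X$ has $\mathbf S(\kappa,1,\sigma)$ with $\sigma=\kappa((\kappa-1)/c)^{1/q}$.*

*Proof.* If $\beta=0$ or $\lambda=\kappa$, take $\xi=0$. Otherwise scale so that $\beta=1$.

For (b), take a common point of the pairwise intersecting balls $\overline U(-a,\alpha)$, $\overline U(b,1)$ and $\overline U(0,\kappa-1)$.

For (a) and (c), put $b_0=(a+b)/(\alpha+1)$. Then $\|b_0\|\le1$, and the segment $[b,b_0]$ lies in $\overline U(a+b,\alpha)$. It suffices to find $b'$ on this segment with $\|b'\|\le\lambda$ and $\|b-b'\|\le\sigma$, and to put $\xi=b-b'$.

In (a), take $b'=b+\frac{\kappa-\lambda}{\kappa-1}(b_0-b)$.

In (c), take $b'=b_0$ if $\|b-b_0\|\le\sigma$. Otherwise choose $b_1\in[b,b_0]$ with $\|b-b_1\|=\sigma$, and put $b'=(b+b_1)/2$. Both $b$ and $b_1$ have norm at most $\kappa$, so

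$$\|b'\|\le\kappa(1-\delta_X(\sigma/\kappa))\le\kappa(2-\kappa)\le1.\qquad∎$$

In the proofs of this section and the next, we replace $F$ by $x\mapsto L_0F'(x_0)^{-1}F(x_0+x/L_0)$ and rescale $D$ accordingly. This transforms the Newton iterates by the same change of variable. Then $x_0=0$, and $G(x)=x-F(x)$ satisfies

$$\|G(0)\|\le h,\qquad\|G'(x)\|\le\|x\|,\qquad\|G(x)-G(y)\|\le\tfrac12(\|x\|+\|y\|)\|x-y\|.\tag{4.1}$$

In particular, $\|F'(x)^{-1}\|\le1/(1-\|x\|)$ for $\|x\|<1$.

Suppose that $(\mathbf C_3)$ holds on $\overline U(0,R)\subseteq D$, so that $G'$ is $\kappa$-Lipschitz there. For $x,y$ in this ball with norms less than $1$,

$$F'(x)(N(y)-N(x))=[F(x)+F'(x)(y-x)-F(y)]+(F'(x)-F'(y))(N(y)-y).$$

Consequently,

$$\|N(x)-N(y)\|\le\frac{\kappa\|x-y\|\,\big(2\|N(y)-y\|+\|x-y\|\big)}{2(1-\|x\|)}.\tag{4.2}$$

**LEMMA 4.2.** *In this normalized setting, let $X$ have $\mathbf S(\kappa,\lambda,\sigma)$. Suppose that $\|y\|\le t<1$, $\|F(y)\|\le(1-t)d$ and $t+d\le R$. Then there is $y^+$ with*

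$$\|y^+-y\|\le d,\qquad\|F(y^+)\|\le\frac{\lambda d^2}2,\qquad\|y^+-N(y)\|\le\frac{\sigma d^2}{2(1-t)}.$$

*Proof.* Put $T=G'(y)$ and

$$\nu_k=t^k(1-t)d,\qquad s_k=\sum_{j<k}\nu_j,\qquad\beta_k=\tfrac12(s_{k+1}^2-s_k^2).$$

Then $\sum\nu_k=d$ and $\sum\beta_k=d^2/2$.

Start with $z_0=y$ and $v_0=-F(y)$. Suppose that $\|z_k-y\|\le s_k$ and $\|v_k\|\le\nu_k$. Define

$$z_{k+1}=z_k+v_k,\qquad a_k=Tv_k,\qquad b_k=G(z_{k+1})-G(z_k)-Tv_k.$$

Then $\|z_{k+1}-y\|\le s_{k+1}$ and $\|a_k\|\le\nu_{k+1}$. Integration along $[z_k,z_{k+1}]$ gives

$$\|b_k\|\le\kappa\int_0^1(s_k+\theta\nu_k)\nu_k\,d\theta=\kappa\beta_k,$$

$$\|a_k+b_k\|\le\int_0^1(t+s_k+\theta\nu_k)\nu_k\,d\theta=\nu_{k+1}+\beta_k.$$

Take $\xi_k$ from property $\mathbf S$ and put $v_{k+1}=a_k+\xi_k$. Then $\|v_{k+1}\|\le\nu_{k+1}$, so the construction continues.

Let $y^+=y+\sum v_k$. Summing the relations $G(z_{k+1})-G(z_k)=v_{k+1}+b_k-\xi_k$ and $v_{k+1}=Tv_k+\xi_k$, we find

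$$-F(y^+)=\sum_k(b_k-\xi_k),\qquad(I-T)(y^+-N(y))=\sum_k\xi_k.$$

The three estimates follow. ∎

**THEOREM 4.3.** *Let $X$ have $\mathbf S(\kappa,\lambda,\sigma)$, let $h$ be admissible for $(\kappa,\lambda,\sigma)$, and put $R=\sup_n(t_n+w_n)\le1$. Suppose that $(\mathbf C_1)$, $(\mathbf C_2)$, $(\mathbf C_5)$ hold, that $\overline U(x_0,R/L_0)\subseteq D$, and that $(\mathbf C_3)$ holds on this ball. Then the sequence* (1.1) *is well defined, stays in the ball, and converges to a zero $x^\star$ of $F$, with*

$$L_0\|x_n-x^\star\|\le t^\star-t_n+w_n.$$

*If $2h<1$, the convergence is quadratic, and $x^\star$ is the only zero in $D\cap U(x_0,(1+\sqrt{1-2h})/L_0)$.*

*Proof.* We construct points $y_n$, $n\ge1$, with

$$\|y_n\|\le t_n,\qquad\|F(y_n)\|\le u_nd_n,\qquad\|x_n-y_n\|\le w_n.\tag{4.3}$$

The choice $y_1=x_1=G(0)$ works, because $\|F(x_1)\|=\|G(x_1)-G(0)\|\le h^2/2$.

Assume (4.3) for some $n$. Then $\|x_n\|\le t_n+w_n<1$, so $x_{n+1}$ is defined. Also $\|N(y_n)-y_n\|\le d_n$. Let $y_{n+1}$ be the point given by Lemma 4.2 for $y=y_n$, $t=t_n$ and $d=d_n$. The first two inequalities in (4.3) for $n+1$ follow from (2.1). The third follows from (4.2), (2.2) and

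$$\|x_{n+1}-y_{n+1}\|\le\|N(x_n)-N(y_n)\|+\|N(y_n)-y_{n+1}\|.$$

Since $\|y_{n+1}-y_n\|\le d_n$, the $y_n$ converge to a point $x^\star$ with $\|y_n-x^\star\|\le t^\star-t_n$. By (4.3), $F(x^\star)=0$ and the error bound holds.

Let $r=\sqrt{1-2h}>0$. From $\|x^\star\|\le1$ and $\|x^\star\|\le h+\|x^\star\|^2/2$ we get $\|x^\star\|\le1-r$. Now (4.2) with $y=x^\star$ gives quadratic convergence. The last inequality of (4.1) excludes a second zero of norm less than $1+r$. This uniqueness radius is known; see [15]. ∎

For $\lambda=\kappa$ and $\sigma=0$, the theorem holds in every Banach space and gives the criterion (1.3). The increments of $\{t_n/L_0\}$ are then at most those of the majorizing sequence in [3]. So this special case contains the convergence statement of [3, Theorem 4.1].

**THEOREM 4.4.** *Suppose that $(\mathbf C_1)$, $(\mathbf C_2)$, $(\mathbf C_5)$ hold, that $\overline U(x_0,1/L_0)\subseteq D$, and that $(\mathbf C_3)$ holds on this ball with $\kappa>1$. Then Theorem 4.3 applies, for suitable $\lambda$ and $\sigma$, in each of the following cases:*

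(a) *$X$ is arbitrary and $h\le h_1(\kappa)$, where $h_1(\kappa)>h_A(\kappa)$ is given by Lemma 2.2.*

(b) *$X$ has the 3.2 intersection property, $\kappa\le5/4$, and* (1.4) *holds.*

(c) *$X$ and $\sigma$ are as in Lemma* 4.1(c), *$\sigma\le1/4$, and $2h\le1-4^{-\lfloor2/\sqrt\sigma\rfloor}$.*

*The same is true with $\kappa=1+\mu_0$ if $(\mathbf C_7)$ replaces $(\mathbf C_3)$.*

*Proof.* Combine Lemma 4.1 with Lemma 2.2 in case (a), and with Lemma 3.1 for $m=\lfloor2/\sqrt\sigma\rfloor$ in cases (b) and (c). In case (c) we have $c\le1$, so $\kappa-1\le\sigma^q\le\sigma$ as required.

Differentiating $(\mathbf C_5)$ at $x_0$ gives $\|F'(x_0)^{-1}F''(x_0)\|\le L_0$. Hence $(\mathbf C_7)$ implies $(\mathbf C_3)$ on the ball with $K=L_0+M_0/L_0$. ∎

## 5. Semilocal convergence—II

In this section $X$ is a real $C(S)$ or $L^1$ space. We use $(\mathbf C_4)$ to make the relative errors of the auxiliary steps summable. The first lemma is a quantitative relative of the fact that these spaces have numerical index one [5].

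**LEMMA 5.1.** *Let $0<\theta\le1$ and $s=\theta^{1/4}$. Let $T,H$ be bounded operators on $X$ with $\|T\|\le1$ and $\|T\pm sH\|\le1+s+s^2$. Let $g\in X$ and $\psi\in X^*$ have norm at most $1$, with $\|Tg-g\|\le\theta$ and $\|T^*\psi-\psi\|\le\theta$. Then $\psi(Hg)\le1+5s$.*

*Proof.* If $X=L^1$, pass to the adjoints on $L^\infty$ and exchange the roles of $g$ and $\psi$. So it suffices to treat $X=C(S)$. Its bidual is a space $C(\Omega)$. There the Hahn decomposition of $\psi$ gives an element $\chi$ with $\chi^2=1$ such that $f\mapsto\psi(\chi f)$ is positive. After conjugating by multiplication by $\chi$, we may assume that $X=C(\Omega)$ and that $\psi$ is a positive measure.

Fix $x\in\Omega$ and put $\gamma=g(x)$. Define

$$g_1=\frac{1+\gamma}2-(\gamma-g)_+,\qquad g_2=\frac{1-\gamma}2-(g-\gamma)_+.$$

Then $\|g_1\|+\|g_2\|\le1$, $g_1-g_2=g$ and $g_1+g_2=1-|g-\gamma|$. Put $e=1-T1\ge0$. Evaluating $(T+sH)g_1+(T-sH)g_2$ at $x$ gives

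$$s(Hg)(x)\le s+s^2+e(x)+(T|g-\gamma|)(x).$$

The measure $T^*\delta_x$ has norm at most $1$, and its negative part has mass at most $e(x)/2$. The Cauchy–Schwarz inequality for its positive part therefore gives

$$(T|g-\gamma|)(x)\le\big(V(x)+2e(x)\big)^{1/2},$$

where

$$V=T(g^2)-2gTg+g^2T1=\big(T(g^2)-g^2\big)-2g(Tg-g)-g^2e.$$

The hypotheses imply $\psi(e)\le\theta$ and $\psi(V)\le3\theta$. Integrating with respect to $\psi$ and using Cauchy–Schwarz again, we obtain

$$s\,\psi(Hg)\le s+s^2+\theta+\sqrt{5\theta}\le s+5s^2.\qquad∎$$

For $0<u\le1$ put

$$\mathcal A(u)=\{y:\ \|y\|\le1-u,\ \|F(y)\|\le u^2/2\}.$$

All implied constants below are absolute.

**LEMMA 5.2.** *In the normalized setting, let $h\le1/2$, let $\overline U(0,2)\subseteq D$, and let $(\mathbf C_4)$ hold with $\mu\le1$. If $u\le1/16$ and $y\in\mathcal A(u)$, then there is $y^+\in\mathcal A(u^+)$, where $u^+=u/2-u^{3/2}$, with $\|y^+-N(y)\|=O(u^{9/8})$.*

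*Proof.* On the unit ball, $\|G''\|\le1+\mu\le2$. Put

$$T=G'(y),\qquad z=N(y),\qquad g=2(z-y)/u,\qquad H=G''(y)g.$$

Then $\|g\|\le1$ and $\|g-Tg\|=2\|F(y)\|/u\le u$. For $0<s\le1$, comparison with $G'(y\pm sg)$ gives $\|T\pm sH\|\le1+s+\mu s^2/2$. The vector $\rho=-F(z)=G(z)-G(y)-T(z-y)$ satisfies

$$\|\rho\|\le u^2/4,\qquad\rho=\tfrac18u^2Hg+O(u^3).$$

Let $k=\lceil u^{-1/2}\rceil$ and define

$$P=\frac1k\sum_{j=0}^{k-1}T^j,\qquad v=\frac1k\sum_{j=0}^{k-1}\sum_{i=0}^{j-1}T^i\rho.$$

Then $\|v\|\le u^{3/2}$, $(I-T)v=\rho-P\rho$ and $\|PT-P\|\le2\sqrt u$. Apply Lemma 5.1 with $\theta=2\sqrt u$ and $\psi=P^*\varphi$, where $\varphi$ is any functional of norm one. This gives $\|PHg\|\le1+O(u^{1/8})$.

The point $z'=z+v$ satisfies $\|z'\|\le1-u^+$ and

$$-F(z')=P\rho+[G(z')-G(z)-Tv]=P\rho+O(u^{5/2}).$$

Put $t=1-u^+$ and $f=(u^+)^2/2$. We have shown that $\|F(z')\|\le f+E$ for some $E\ge0$ with $E=O(u^{17/8})$.

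By (4.1), $\|G(z')\|\le(1+t^2)/2=t+f$. So the balls $\overline U(0,t)$, $\overline U(G(z'),f)$ and $\overline U(z',E)$ intersect pairwise. A common point $z''$ satisfies

$$\|F(z'')\|\le f+\|G(z'')-G(z')\|\le f+tE.$$

Repeat this step with $z''$ and $tE$, and so on. The points converge to some $y^+\in\mathcal A(u^+)$ with $\|y^+-z'\|\le E/u^+$. Since $u^+\ge u/4$, the lemma follows. ∎

**THEOREM 5.3.** *There are absolute constants $c,\mu_*>0$ with the following property. Let $X$ be a real $C(S)$ or $L^1$ space. Suppose that $(\mathbf C_1)$, $(\mathbf C_2)$, $(\mathbf C_4)$, $(\mathbf C_5)$ hold, that $\overline U(x_0,2/L_0)\subseteq D$, that $\mu\le\mu_*$, and that* (1.5) *holds. Then the sequence* (1.1) *is well defined, stays in $U(x_0,1/L_0)$, and converges quadratically to the only zero of $F$ in $U(x_0,(1+\sqrt{1-2h})/L_0)$.*

*Proof.* On the unit ball we may take $\kappa=1+\mu$. We define new numbers $u_n\le2^{-n}$ and points $y_n\in\mathcal A(u_n)$, starting from $u_1=1/2$ and $y_1=x_1$.

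If $2^{-n/8}\ge\mu$, put $u_{n+1}=u_n/2$ and obtain $y_{n+1}$ from Lemma 4.2, with $t=1-u_n$, $d=u_n/2$, $\lambda=1$ and $\sigma=\mu$. Otherwise $u_n<\mu^8\le1/16$, and we obtain $u_{n+1}$ and $y_{n+1}$ from Lemma 5.2. With $\gamma_n=\min\{\mu,2^{-n/8}\}$, both cases give

$$\frac{u_n}{2u_{n+1}}=1+O(\gamma_n),\qquad\|y_{n+1}-N(y_n)\|=O(\gamma_nu_{n+1}).$$

Put $\omega_n=\|x_n-y_n\|/u_n$. If $\omega_n\le1/2$, then $\|x_n\|<1$, and (4.2) gives

$$\omega_{n+1}\le(1+O(\gamma_n))(1+\mu)\,\omega_n\frac{1+\omega_n}{1-\omega_n}+O(\gamma_n)\le\omega_n+C(\gamma_n+\mu\omega_n+\omega_n^2).$$

We have $C\sum\gamma_n\le\Gamma:=C'\mu\log(1/\mu)$. If $\mu_*$ is small, then $\mu\le\Gamma\le1/4$. Induction now shows that

$$\omega_n\le\Gamma+6Cn\Gamma^2\le2\Gamma\qquad\text{for }n\le m:=\lfloor1/(6C\Gamma)\rfloor.$$

Let $r=\sqrt{1-2h}$. By (4.1), $G$ is a contraction of $\overline U(0,1-r)$ into itself, so it has a fixed point $x^\star$ there. Also

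$$\|y_n-x^\star\|\le u_n^2/2+(1-u_n/2)\|y_n-x^\star\|,$$

so $\|y_n-x^\star\|\le u_n$. Hence $\|x_m-x^\star\|\le2^{1-m}$.

For small $c$ and $\mu_*$, (1.5) implies $2^{1-m}\le r/4$. By (4.2) with $y=x^\star$, the errors $e_n=\|x_n-x^\star\|$ then satisfy

$$e_{n+1}\le\frac{e_n^2}{r-e_n}\le\frac{e_n}3\qquad(n\ge m).$$

Uniqueness follows as in Theorem 4.3. ∎

## 6. Sharpness of the criteria

The graded construction below was suggested by the description of Newton iterates through the dimension, or Strahler number, of trees [6].

**THEOREM 6.1.** *There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le1$, with $x_0=0$, $D=\overline U(0,2)$, $L_0=K_0=1$, $K=1+\varepsilon$ and $M=M_0=\varepsilon$.*

(a) *If $1-e^{-C/\sqrt\varepsilon}\le2\eta\le1$, there is a $C^\infty$ map $F$ of a finite-dimensional $\ell^1$ space into itself which satisfies $(\mathbf C_1)$–$(\mathbf C_3)$ and $(\mathbf C_5)$–$(\mathbf C_7)$, and for which $F'(x_n)$ is singular for some $n$.*

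(b) *If $1-e^{-C/\varepsilon}\le2\eta\le1$, there is such a map that also satisfies $(\mathbf C_4)$.*

*Proof.* **The operator.** Fix an integer $J\ge1$, and put $\Lambda=1/(12J)$ and $\bar n=2500J$. Assume

$$0\le1-2\eta\le4^{-\bar n}\Lambda/800.\tag{6.1}$$

Take $u_k,d_k$ from (3.1) with $h=\eta$, and put $\pi_k=d_k/u_{k+1}$. Then $u_k/u_{k+1}=1+\pi_k$. Since $u_k\ge2^{-k}$, (3.1) and (6.1) give

$$1-\Lambda/400\le\pi_k\le1\qquad(k\le\bar n).$$

Fix $\gamma\in C^\infty(\mathbb R)$ with $\gamma(0)=0$, $\gamma'(0)=1$, $0\le\gamma'\le1$, and $\gamma'(s)=0$ for $|s|\ge1/400$. Choose weights $\varepsilon_k\ge0$, $k\ge1$, that vanish for $k>J$ and have sum at most $\Lambda$. Put

$$\gamma_k(s)=\eta^{-1}\varepsilon_ku_k^2\,\gamma(s/u_k),$$

so that $0\le\gamma_k'\le1$.

Let $X$ be the $\ell^1$ space with basis $e_{k,i}$, where $0\le k\le\bar n$ and $i\in\{0,1,2\}$. Denote the coordinates by $x^{k,i}$, and call $k$ the *level*. With the convention $e_{\bar n+1,i}=0$, define a symmetric bilinear map by

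$$B(e_{j,i},e_{k,l})=\begin{cases}e_{k,l},&j\le k-2,\\ e_{k,\max(i,l)},&j=k-1,\\ e_{k+1,0},&j=k,\ il=0,\\ e_{k+1,2},&j=k,\ il\ne0.\end{cases}$$

Let $F(x)=x-G(x)$, where

$$G(x)=\eta e_{0,0}+\tfrac12B(x,x)+x^{0,0}\sum_{k\ge1}\gamma_k(x^{k,0})(e_{k,1}-e_{k,0}).$$

**The constants.** The norm of a multilinear map on $\ell^1$ is its largest norm on tuples of basis vectors. Thus $\|B\|\le1$. For a basis vector $e$, expand $B(x,e)$ according to the coordinates of $x$. The vector $G'(x)e$ differs from this expansion only as follows.

- If $e=e_{k,0}$ with $k\ge1$, the term $x^{0,0}e_{k,0}$ becomes $x^{0,0}((1-\gamma_k')e_{k,0}+\gamma_k'e_{k,1})$.
- If $e=e_{0,0}$, each term $x^{k,0}e_{k,0}$ with $k\ge1$ becomes $(x^{k,0}-\gamma_k)e_{k,0}+\gamma_ke_{k,1}$.

Here $\gamma_k$ and $\gamma_k'$ are evaluated at $x^{k,0}$. Each replacement preserves the norm of the term. So $\|G'(x)\|\le\|x\|$, and $(\mathbf C_1)$, $(\mathbf C_2)$, $(\mathbf C_5)$, $(\mathbf C_6)$ hold.

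Let $\tau\in[0,1]$, and let $C_0$ be a sufficiently large absolute constant. For (a), take $\varepsilon_k=\tau\Lambda/J$ for $k\le J$. Then

$$\|F''(x)-F''(0)\|\le2\max_k\|\gamma_k''\|_\infty\|x\|\le C_0J^{-2}\|x\|,$$

and we choose $J=\lceil\sqrt{2C_0/\varepsilon}\,\rceil$. For (b), take $\varepsilon_1=\tau\Lambda$ and all other weights zero. Since $u_1\ge1/2$, we have $\|F'''\|\le C_0/J$ on $D$, and we choose $J=\lceil2C_0/\varepsilon\rceil$.

In both cases the required conditions hold for every $\tau$, and (6.1) follows from the hypothesis if $C$ is large. It remains to choose $\tau$.

**The iterates.** Use the coordinates

$$m_k=x^{k,0}+x^{k,1}+x^{k,2},\qquad y_k=x^{k,1}+x^{k,2},\qquad z_k=x^{k,2},$$

and put $S_k=\sum_{j<k}m_j$. The system $x=G(x)$ reads $m_0=\eta$, $y_0=z_0=0$ and, for $k\ge1$,

$$\begin{aligned}m_k&=S_km_k+\tfrac12m_{k-1}^2,\\ y_k&=(S_k-y_{k-1})y_k+y_{k-1}m_k+\tfrac12y_{k-1}^2+(m_0-y_0)\gamma_k(m_k-y_k),\\ z_k&=(S_k-z_{k-1})z_k+z_{k-1}m_k+\tfrac12y_{k-1}^2.\end{aligned}\tag{6.2}$$

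Define $b_1=Y_1=Z_1=0$, $Q_k=Y_k(Y_k-2b_k)$ and

$$\begin{aligned}b_{k+1}&=\frac{\pi_kb_k+\frac{1+\pi_k}2\big(b_k^2+2\varepsilon_k\gamma(1)\big)}{1+b_k},\\ Y_{k+1}&=\frac{\pi_k(Y_k+\varepsilon_k)-\frac{1+\pi_k}2Q_k}{1+Y_k+\varepsilon_k},\\ Z_{k+1}&=\frac{\pi_kZ_k+\frac{1+\pi_k}2Q_k}{1-Z_k}.\end{aligned}\tag{6.3}$$

The last recursion is used as long as $Z_k<1$.

Put $\Lambda_k=\sum_{j<k}\varepsilon_j$. Since $0\le\gamma(1)\le1/400$, we have $0\le b_k\le\Lambda_k/200$. From $-b_k^2\le Q_k\le Y_k^2$, induction gives $0\le Y_k\le1/2$.

For $k\ge1$, the function $\gamma_k$ is constant near $d_k-y$ whenever $y\le u_{k+1}/2$. It follows that (6.2) has a solution $x^\star$ with $m_k=d_k$, $y_k=u_{k+1}b_{k+1}$ and $z_k\ge0$.

We claim the following for $1\le n\le\bar n$, provided that $Z_k<1$ for all $k<n$. The iterate $x_n$ agrees with $x^\star$ on the levels $k\le n-2$, vanishes on the levels $k\ge n$, and has

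$$(m_{n-1},y_{n-1},z_{n-1})=(d_{n-1},\,u_nY_n,\,-u_nZ_n).$$

This is true for $n=1$. Suppose that it holds for $n$. The matrix $F'(x_n)$ is triangular in the order $m_0,y_0,z_0,m_1,\dots$. Its diagonal entries are positive, except possibly the one belonging to $z_n$, which equals

$$u_n(1-Z_n).\tag{6.4}$$

If $Z_n<1$, the Newton step leaves the levels $k\le n-2$ and the coordinate $m_{n-1}$ unchanged. The other two equations of level $n-1$ are then affine on the relevant range, so the step solves them exactly. On level $n$, the new values satisfy

$$\begin{aligned}u_nm_n&=\tfrac12d_{n-1}^2,\\ (1+Y_n+\varepsilon_n)y_n&=(Y_n+\varepsilon_n)d_n-\tfrac12u_nQ_n,\\ (1-Z_n)z_n&=-Z_nd_n-\tfrac12u_nQ_n.\end{aligned}$$

On the higher levels the linearized equations are homogeneous. Comparison with (6.3) proves the claim for $n+1$.

**Growth of $Z_k$.** Let $\tau=1$, and suppose that $Z_k<1$ for all $k\le\bar n$. We first show that

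$$\Lambda_k/2\le Y_k\le\Lambda_k\qquad(k\le2J).\tag{6.5}$$

If (6.5) holds at an index $j$, then $0\le Q_j\le Y_j^2$. With $W=Y_j+\varepsilon_j\le\Lambda_{j+1}$, this gives

$$W\ge Y_{j+1}\ge W(\pi_j-2W)\ge W-3\Lambda\Lambda_{j+1}.$$

Summing over $j<k$ and using $6J\Lambda=1/2$ proves (6.5) by induction.

Hence $Q_k\ge0$ for $k\le2J$, and $Q_k\ge\Lambda^2/5$ for $J<k\le2J$. For $k\le2J$ we therefore have $Z_{k+1}\ge\pi_k(Z_k+Q_k)\ge0$, and so

$$Z_{2J+1}\ge(1-\Lambda/400)^J\,J\Lambda^2/5\ge\Lambda/100.$$

Whenever $Z_k\ge\Lambda/100$, we have $b_k\le Z_k/2$ and $1-\pi_k\le Z_k/4$. Since $Q_k\ge-b_k^2$, it follows that

$$Z_{k+1}\ge\frac{Z_k(1-Z_k/2)}{1-Z_k},\qquad\text{so}\qquad0<\frac1{Z_{k+1}}\le\frac1{Z_k}-\frac12.$$

As $1/Z_{2J+1}\le1200J$, this cannot continue for $2400J$ steps. This contradicts our supposition.

**Choice of $\tau$.** The set of $\tau\in[0,1]$ for which $Z_k<1$ for all $k\le\bar n$ is relatively open. It contains $0$ and does not contain $1$. Let $\tau^*$ be the least point outside it, and let $n$ be the first index with $Z_n\ge1$ at $\tau^*$. Then $Z_n$ is continuous at $\tau^*$ and is less than $1$ for $\tau<\tau^*$. So $Z_n=1$ at $\tau^*$, and $F'(x_n)$ is singular by (6.4). ∎

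**REMARK 6.2.** On the class of $L^1$ spaces, Theorems 4.4 and 6.1 show that the best gap under $(\mathbf C_3)$ is $\exp(-\Theta((\kappa-1)^{-1/2}))$ as $\kappa\to1$. Under $(\mathbf C_7)$ it is $\exp(-\Theta(\mu_0^{-1/2}))$ as $\mu_0\to0$. We do not know whether the logarithm in (1.5) is needed, and we make no optimality claim for cases (a) and (c) of Theorem 4.4.

## 7. Numerical examples

**EXAMPLE 7.1.** The table lists the largest value of $L_0\eta$ allowed by each criterion. The last column applies to real $C(S)$ and $L^1$ spaces.

| $K/L_0$ | Kantorovich | (1.2) | (1.3) | (1.4) |
|---|---|---|---|---|
| $1.25$ | $0.4$ | $0.4624\ldots$ | $0.4902\ldots$ | $\frac12(1-4^{-4})=0.4980\ldots$ |
| $1.04$ | $0.4807\ldots$ | $0.4934\ldots$ | $0.4983\ldots$ | $\frac12(1-4^{-10})=0.4999995\ldots$ |
| $1.01$ | $0.4950\ldots$ | $0.4983\ldots$ | $0.4995\ldots$ | $\frac12(1-4^{-20})>\frac12-5\cdot10^{-13}$ |

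**EXAMPLE 7.2.** On $X=Y=D=C[0,1]$ consider the Hammerstein operator

$$F(x)(s)=x(s)-a(s)-\int_0^1k(s,t)\,g(x(t))\,dt.$$

Here $k$ is any continuous kernel with $\max_s\int_0^1|k(s,t)|\,dt=1$, and

$$g(0)=g'(0)=0,\qquad g''(v)=1-0.04\sin(100|v|).$$

Then $|g'(v)|\le|v|$. For $x_0=0$ the best constants are

$$\eta=\|a\|,\qquad L_0=K_0=1,\qquad K=1.04,\qquad M=M_0=4.$$

The value of $K$ is the same on every ball of radius at least $0.1$, so restricting the domain to such a ball does not reduce it. The criteria of [9, 12] require $\|a\|\le7/24$, and (1.2) and (1.3) both fail for $\|a\|\ge0.4984$. Theorem 4.4(b) gives quadratic convergence whenever $\|a\|\le0.4999995$.
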